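\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\Csum}{C_{\text{sum}}}
\newcommand{\Rsum}{R_{\text{sum}}}

\begin{document}
\sloppy

\title{Overheard Feedback in a Deterministic Two-Hop Network:
A Short Proof of the Sum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the symmetric linear deterministic two-hop interference channel of Chen, \"Ozg\"ur and Diggavi, in which the destinations receive no interference and the sources overhear the relays. We give a short, self-contained proof of their inner bound, outer bound and sum capacity results. One explicit code covers weak, intermediate and strong interference. The converse consists of a counting argument and one entropy inequality. The same code, with a second application of that inequality, also settles the regime that they left open. The sum capacity of this model is thus obtained for all values of its five parameters.
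\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless point-to-point channel unchanged \cite{Sha}, but its gain in an interference channel can be unbounded \cite{ST}. This gain has been studied with a single feedback link \cite{SAYS}, with rate-limited links \cite{VSA}, and with feedback sent over a backward interference channel \cite{SWT,SCT}.

Chen, \"Ozg\"ur and Diggavi \cite{COD} asked how much of the gain remains when no channel is reserved for feedback. In their linear deterministic network, two sources reach their destinations through two relays, and the sources overhear what the relays send. They gave inner and outer bounds that determine the sum capacity except when the first hop has weak interference and the backward cross-link is weaker than the backward direct-link. They also settled the case with no backward cross-link.

The achievability proof in \cite{COD} uses three four-phase schemes, two of which end in a five-case rate calculation. Intermediate interference is covered by the known capacity without feedback \cite{EC,BT}. The converse takes three bounds from \cite{VSA,SWT} and derives two more by long entropy calculations. We know of no later proof. The proof given here uses no earlier capacity result and has three parts.
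\begin{itemize}
\item \emph{One code for the first hop.} One source sends a word that is periodic across its upper signal levels, and the other reserves a window through which a period can be read. Any bits of the period that miss the window are supplied later by feedback. This rule works at every interference strength.
\item \emph{One rule for the second hop.} A relay places its pure feedback bits as low as its source can use them, and fills in message bits from the top.
\item \emph{A short converse.} Four bounds follow by counting the bits needed to simulate two of the nodes. The others follow from a single entropy inequality.
\end{itemize}

Several ingredients come from earlier work. Resending the other user's bits is the method of \cite{ST}. Our first-hop code is closest to the one-sided scheme of Sahai \emph{et al.}\ \cite{SAYS}, who treat the three interference ranges separately. Repetition across levels appears in codes without feedback \cite{BT,BVE}. The two feedback routes, direct and cross, are from \cite{SWT}. From \cite{COD} we take the use of one relay bit for both forwarding and feedback, the use of low levels for feedback, and the forwarding of bits masked by the other relay. The entropy inequality extends one in \cite[Sec.~V-C]{SWT}, which uses the side information of \cite{EC}. To close the open regime we also need a bound of Suh, Cho and Tse \cite{SCT}, which we reprove in a few lines.

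Sections~\ref{sec:model} and~\ref{sec:results} state the model and the results. Section~\ref{sec:inner} contains the full achievability proof, Section~\ref{sec:outer} the converse, and Section~\ref{sec:concl} concludes.

\section{System model}\label{sec:model}

We use the network of \cite{COD}, built on the deterministic model of \cite{ADT}. Source S$i$ sends a message $W_i$ to destination D$i$ through relay R$i$, for $i=1,2$. The link strengths are nonnegative integers: $n$ (direct) and $m$ (cross) in the first hop, $f$ in the second hop, and $\bar n$ (direct) and $\bar m$ (cross) from the relays back to the sources.

The sources transmit binary vectors of length $q=\max\{n,m\}$, and the relays transmit binary vectors of length $\bar q=\max\{\bar n,\bar m,f\}$. Let $S$ shift a vector down by one level. For $\{i,i'\}=\{1,2\}$, the outputs at time $t$ are
\begin{align}
Y_{Ri}[t]&=S^{q-n}X_{Si}[t]\oplus S^{q-m}X_{Si'}[t],\label{eq:YR}\\
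Y_{Di}[t]&=S^{\bar q-f}X_{Ri}[t],\label{eq:YD}\\
Y_{Si}[t]&=S^{\bar q-\bar n}X_{Ri}[t]\oplus S^{\bar q-\bar m}X_{Ri'}[t].\label{eq:YS}
\end{align}
We write $X(\ell)$ for the $\ell$th level of $X$ from the top, with $X(\ell)=0$ for $\ell\le0$. A subscript $a{:}b$ selects levels $a$ to $b$, and a superscript $t$ collects times $1$ to $t$.

The messages are independent, and $W_i$ is uniform on $2^{NR_i}$ values. The input $X_{Si}[t]$ is a function of $(W_i,Y_{Si}^{t-1})$, the input $X_{Ri}[t]$ is a function of $Y_{Ri}^{t-1}$, and D$i$ decodes from $Y_{Di}^N$. A rate pair is achievable if it is approached by codes whose error probability vanishes as $N\to\infty$. The sum capacity $\Csum$ is the supremum of $R_1+R_2$ over achievable pairs.

If $n=m=0$ then $\Csum=0$, so we assume $q>0$. Put $\alpha=m/n\in[0,\infty]$, $x^+=\max\{x,0\}$, and
\begin{gather*}
\mu=\max\{n-m,m\},\qquad \bar\mu=\max\{\bar n-\bar m,\bar m\},\\
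P=2q-m=\max\{2n-m,m\}.
\end{gather*}

\section{Main results}\label{sec:results}

All statements concern the network of Section~\ref{sec:model}.

\begin{theorem}[Outer bound]\label{thm:outer}
For all $n,m,f,\bar n,\bar m$,
\begin{align}
\Csum\le\min\bigl\{\,&2f,\label{o1}\\
&2n+2\bar n,\label{o2}\\
&n+\max\{f,\bar n\},\label{o3}\\
&P,\label{o4}\\
&\mu+\max\{f+\bar m,\bar n\},\label{o5}\\
&2\mu+2\bar\mu\,\bigr\}.\label{o6}
\end{align}
\end{theorem}

\begin{theorem}[Inner bound]\label{thm:inner}
For all $n,m,f,\bar n,\bar m$, zero-error linear codes approach the sum rate
\begin{equation}\label{eq:R}
\Rsum=\begin{cases}
\min\{2f,P,R_{\rm w}\}&\text{for }\alpha\in[0,2/3],\\
\min\{2f,P\}&\text{for }\alpha\in[2/3,2],\\
\min\{2f,P,R_{\rm s}\}&\text{for }\alpha\in[2,\infty],
\end{cases}
\end{equation}
where
\begin{align*}
R_{\rm w}&=\min\bigl\{2\mu+2\bar\mu,\ \mu+\max\{f+\bar m,\bar n\}\bigr\},\\
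R_{\rm s}&=\min\bigl\{2n+2\bar n,\ n+\max\{f,\bar n\}\bigr\}.
\end{align*}
\end{theorem}

Every term in \eqref{eq:R} occurs in Theorem~\ref{thm:outer}, so the bounds meet.

\begin{corollary}[Sum capacity]\label{cor:cap}
$\Csum=\Rsum$ for all $n,m,f,\bar n,\bar m$.
\end{corollary}

\begin{remark}
These statements contain Theorems~1 and~2 of \cite{COD}. Note that $\max\{f,\bar n\}=f+(\bar n-f)^+$. The outer bound of \cite{COD} is then \eqref{eq:R} with $R_{\rm w}$ replaced by
\begin{equation}\label{o7}
2\mu+2\max\{\bar n,\bar m\},
\end{equation}
which is at least $R_{\rm w}$. Their inner bound is \eqref{eq:R} with $R_{\rm w}$ replaced by $2\mu+2\bar m$. It is at most $\Rsum$, because $\bar\mu\ge\bar m$ and $\mu+f+\bar m$ is the average of $2f$ and $2\mu+2\bar m$.
\end{remark}

Setting $\bar m=0$ gives Theorem~3 of \cite{COD}.

\begin{corollary}[Capacity, $\bar m=0$]
If $\bar m=0$, then $\Csum$ is given by \eqref{eq:R} with
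$R_{\rm w}=\min\{2\mu+2\bar n,\ \mu+f+(\bar n-f)^+\}$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:cap} includes the regime $\alpha<2/3$, $0<\bar m<\bar n$, left open in \cite{COD}. For example, at $(n,m,f,\bar n,\bar m)=(12,6,8,3,1)$ their bounds are $14$ and $16$, and $\Csum=15$. For unlimited $f$, the answer in this regime already follows from \cite{SWT,SCT}. To our knowledge it is new for general $f$.
\end{remark}

\section{Proof of the Inner Bound}\label{sec:inner}

We begin with the example $n=5$, $m=3$. Listing levels from the top, the first-hop signals are
\begin{align*}
X_{S1}&=(a_1,\ b_2',\ 0,\ a_4,\ a_5),\\
X_{S2}&=(b_3,\ b_2,\ b_3,\ b_4,\ b_5),\\
Y_{R1}&=(a_1,\ b_2',\ b_3,\ a_4\oplus b_2,\ a_5\oplus b_3),\\
Y_{R2}&=(b_3,\ b_2,\ b_3\oplus a_1,\ b_4\oplus b_2',\ b_5).
\end{align*}
Here $b_2'$ is the bit $b_2$ of an earlier transmission, which S1 has learned by feedback. Relay R2 already knows $b_2'$ and decodes at once. Relay R1 looks through the window formed by levels 2 and 3. It sees $b_3$ now and $b_2$ later, and then decodes. Seven bits cross the first hop with one bit of feedback.

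For the general code, let $R=\Rsum$, which is an integer. A \emph{frame} consists of two channel uses. In frame $k$ each source sends its \emph{packet} $k$ of $R$ message bits. In the first hop the users exchange roles between the two channel uses of a frame, so we describe only the first of these.

\subsection{Coding over the first hop}

Write $x_i$ for the input of S$i$. Let $d=|n-m|$, and define the window $J$ and its subset $K$ by
\[
J=\{\ell:(m-d)^+<\ell\le m\},\quad K=\{\ell\in J:\ell\le d\}.
\]
Fix a set $L\subseteq K$ of size $j=(R-P+|K|)^+$, which is possible since $R\le P$.
\begin{itemize}
\item S2 sends zeros on $K\setminus L$. It sends fresh bits on the rest of $J$ and on all levels $\ell>m$. It fills the levels $1\le\ell\le m-d$ by the rule $x_2(\ell)=x_2(\ell+d)$. (If $d=0$, it sends $x_2=0$.) Its $j$ bits on $L$ are called \emph{cooperative}.
\item S1 sends fresh bits on all levels outside $J$, and zeros on $J\setminus L$.
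\end{itemize}
The second hop will allow S1 to fill $L$ as follows.
\begin{itemize}
\item[(F)] In frame $k+2$, S1 sends on $L$ the cooperative bits that S2 sent in frame $k$. If $m>n$, they may be masked by the addition of bits that R2 knows.
\end{itemize}

The two roles together carry
\[
(|J|-|K|+j+q-m)+(q-|J|)=P-|K|+j
\]
fresh bits. This is at least $R$, with equality if $j>0$. Each source plays each role once per frame, so its packet fits, and any surplus is padded with zeros. The size of $K$ is $(\min\{m,2n-3m\})^+$ for $m\le n$, and $(m-2n)^+$ for $m>n$. Thus $j>0$ only in the two cases
\begin{equation}\label{eq:j}
\alpha<\tfrac23,\ \ j=R-2\mu\qquad\text{or}\qquad\alpha>2,\ \ j=R-2n.
\end{equation}

\begin{claim}\label{cl:hop1}
If (F) holds through frame $k+2$, then each relay knows packet $k$ of its source at the end of that frame.
\end{claim}

\begin{IEEEproof}
The relays receive the two words
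\[
u(\ell)=x_1(\ell)\oplus x_2(\ell-d),\quad v(\ell)=x_2(\ell)\oplus x_1(\ell-d),
\]
where $u$ goes to R1 if $m\le n$ and to R2 otherwise.

We first show that both relays learn the top $m$ levels of $x_2$. This is trivial if $d=0$. Otherwise, by periodicity, it is enough to know $x_2$ on the top $d$ levels or on $J$. The receiver of $v$ sees $v(\ell)=x_2(\ell)$ for $\ell\le d$. The receiver of $u$ sees $u(\ell)=x_2(\ell-d)=x_2(\ell)$ on $J\setminus K$, and knows that $x_2$ is zero on $K\setminus L$. On $L$ it sees $u(\ell)=x_1(\ell)$, so by (F) it gets the remaining bits two frames later.

Now R1 cancels $x_2$ and obtains the top $n$ levels of $x_1$. These contain all fresh bits of S1, since $J=\{n+1,\dots,m\}$ when $m>n$. Relay R2 still needs $x_2(\ell)$ for $m<\ell\le n$, if there are such levels. In that case it receives $v$, and $\ell-d$ is nonpositive or lies in $J$. So $x_1(\ell-d)$ is zero or a cooperative bit that R2 read two frames earlier, and R2 cancels it.
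\end{IEEEproof}

\subsection{Coding over the second hop}

Let $s=\bar m$ if $m\le n$, and $s=0$ if $m>n$. Put
\[
h=\bar n-s,\qquad e=(j-2s)^+.
\]
Split the cooperative bits of each packet into $j-e\le2s$ \emph{cross bits} and $e$ \emph{direct bits}, named after the backward link they will use. The \emph{echo} of a direct bit $x_2(\ell)$ is the bit of $Y_{R1}$ in which it arrives. This is $x_2(\ell)\oplus x_1(\ell+d)$ if $m\le n$, and $x_2(\ell)$ if $m>n$. Symmetrically, R2 receives $e$ echoes in the second channel use.

In each frame, a relay has two positions on level $\ell$, which we number $2\ell-1$ and $2\ell$. In frame $k+1$, each relay fills them as follows, leaving the unused ones zero.
\begin{itemize}
\item Its $e$ echoes from frame $k$ go in positions $2h-e+1,\dots,2h$.
\item The first $R$ remaining positions carry message bits of its own source: first the cross bits of packet $k$, then all bits of packet $k-2$ other than its cross bits.
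\end{itemize}
The relay knows packet $k-2$ by Claim~\ref{cl:hop1}. Cross bits exist only if $m\le n$, and then it has read them directly from $v$.

We check that the cross bits lie in the top $s$ levels and that all message bits lie in the top $f$ levels, where the destination receives them. If $e=0$, this follows from $j\le2s$ and $R\le2f$. If $e>0$, we have
\begin{equation}\label{eq:fit}
j\le2\max\{h,s\},\qquad R+e\le2\max\{f,h\}.
\end{equation}
Indeed, on substituting $e=j-2s$ and \eqref{eq:j}, these say exactly that $R\le R_{\rm w}$ when $\alpha<2/3$, and that $R\le R_{\rm s}$ when $\alpha>2$.

Since $j>2s$, the first inequality gives $j\le2h$, that is, $2h-e\ge2s$. So the echo positions exist, and they leave the top $s$ levels free for the cross bits. If $R\le2h-e$, the last message bit is in position $R\le2f$. Otherwise it is in position $R+e>2h$, and the second inequality gives $R+e\le2f$.

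\subsection{Utilizing the overheard signal}

It remains to obtain (F) from what S1 hears in frame $k+1$. By \eqref{eq:YS}, it observes
\[
X_{R1}(\ell)\oplus X_{R2}(\ell-\bar n+\bar m)\quad\text{for all integers }\ell\le\bar n.
\]

If $m\le n$, the echoes are on levels $\ell\le h=\bar n-\bar m$ and arrive without interference. Source S1 removes its own bits from them and gets the direct bits of S2. Everything else that R1 sends is zero or a bit of $W_1$. Hence S1 can cancel all of $X_{R1}$ and read the top $\bar m=s$ levels of $X_{R2}$, which contain the cross bits of S2.

If $m>n$, all cooperative bits are direct, and they are sent on levels $\ell\le h=\bar n$. Source S1 hears each of them, possibly added to a bit that R2 transmitted, and resends what it hears. In both cases (F) holds in frame $k+2$.

To send packets $1,\dots,B$, take all other packets to be zero. The relays send zeros in frame~1, and zeros on $L$ satisfy (F) in frames 1 and 2. By induction on $k$, all the steps above can be carried out in every frame. Packet $B$ is delivered by frame $B+3$. The code is linear, makes no errors, and has sum rate $BR/(B+3)\to R$. This proves Theorem~\ref{thm:inner}.

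\section{Proof of the Outer Bound}\label{sec:outer}

Consider codes of length $N\to\infty$ with vanishing error probability. Every signal is a function of $(W_1,W_2)$.

\subsection{Proof of outer bounds \eqref{o1}--\eqref{o4}}

Call a message pair \emph{good} if both destinations decode it correctly. For large $N$, at least half of all pairs are good. So if every good pair can be recovered from a record that takes at most $2^{Nc}$ values, then $R_1+R_2\le c+1/N$. The record $(Y_{D1}^N,Y_{D2}^N)$ gives \eqref{o1}.

For the other three bounds we simulate S2 and R1. From $W_2$ and the past outputs $Y_{S2}^{t-1},Y_{R1}^{t-1}$, we can compute $X_{S2}[t]$ and $X_{R1}[t]$. To obtain $Y_{S2}[t]$ and $Y_{R1}[t]$, we then need only
\begin{equation}\label{eq:need}
X_{S1,1:n}[t]\quad\text{and}\quad X_{R2,1:\bar n}[t].
\end{equation}
After $N$ steps we have $X_{R1}^N$, hence $Y_{D1}^N$, and hence $W_1$ if the pair is good. Each of the following records supplies $W_2$ and \eqref{eq:need} for good pairs.
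\begin{itemize}
\item $(W_2,X_{S1,1:n}^N,X_{R2,1:\bar n}^N)$. Here $c=R_2+n+\bar n$, so $R_1\le n+\bar n+1/N$. Symmetry gives \eqref{o2}.
\item $(X_{S1,1:n}^N,X_{R2,1:\max\{f,\bar n\}}^N)$. This determines $Y_{D2}^N$ and so $W_2$. It gives \eqref{o3}.
\item $(Y_{R2}^N,X_{S1,m+1:q}^N)$. The first entry determines $X_{R2}^N$ and so $W_2$. At step $t$, cancelling $X_{S2}[t]$ from $Y_{R2}[t]$ reveals the top $m$ levels of $X_{S1}[t]$, and the record holds the rest. Here $c=2q-m$, which gives \eqref{o4}.
\end{itemize}

\subsection{Proof of outer bounds \eqref{o5} and \eqref{o7}}

Since $Y_{Di}^N$ is a function of $Y_{Ri}^N$, Fano's inequality gives
\[
H(W_i|Y_{Ri}^N)\le H(W_i|Y_{Di}^N)\le N\epsilon_N,\qquad\epsilon_N\to0.
\]
Let $V_i[t]=X_{Si,1:m}[t]$. For $0\le r\le\bar q$,
\begin{align}
H(Y_{Ri}[t]\mid V_i[t])&\le\mu,\label{eq:lev1}\\
H(Y_{Si}[t]\mid X_{Ri,1:r}[t])&\le\max\{\bar n-r,\bar m\},\label{eq:lev2}
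\end{align}
because after the known bits are cancelled, only that many of the lowest output levels can be nonzero.

\begin{claim}\label{cl:key}
Let $A_2$ be a function of $(W_1,Y_{R1}^N,Y_{S1}^N)$, and let $A_1$ be a function of $(W_2,Y_{R2}^N,Y_{S2}^N)$. Put
\[
\Delta_i=H(Y_{Ri}^N|A_i)+H(Y_{Si}^N,A_i|W_i).
\]
Then $N(R_1+R_2-2\epsilon_N)\le\Delta_1+\Delta_2$.
\end{claim}

\begin{IEEEproof}
We have
\begin{align*}
\Delta_1&=I(W_1;Y_{R1}^N|A_1)\\
&\qquad+H(Y_{R1}^N|A_1,W_1)+H(Y_{S1}^N,A_1|W_1)\\
&\ge H(W_1|A_1)-N\epsilon_N+H(Y_{R1}^N,Y_{S1}^N|W_1)\\
&\ge H(W_1|A_1)-N\epsilon_N+I(W_2;A_2).
\end{align*}
The first inequality uses Fano's inequality and the chain rule. The second uses the hypothesis on $A_2$ and the independence of the messages, which give
\[
I(W_2;A_2)\le I(W_2;Y_{R1}^N,Y_{S1}^N|W_1).
\]
Add the symmetric bound on $\Delta_2$, and use $H(W_i|A_i)+I(W_i;A_i)=NR_i$.
\end{IEEEproof}

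Take $A_i=V_i^N$. This is allowed because $(W_1,Y_{S1}^N)$ determines $X_{S1}^N$, and cancelling $X_{S1}^N$ from $Y_{R1}^N$ leaves $V_2^N$; the other user is symmetric. As $(W_i,Y_{Si}^N)$ determines $V_i^N$, inequality \eqref{eq:lev1} gives
\[
\Delta_i\le N\mu+H(Y_{Si}^N|W_i).
\]
Bounding the last term by $N\max\{\bar n,\bar m\}$ proves \eqref{o7}. Alternatively, by \eqref{eq:lev2} with $r=f$,
\begin{align*}
H(Y_{Si}^N|W_i)&\le H(Y_{Di}^N|W_i)+H(Y_{Si}^N|Y_{Di}^N)\\
&\le N(f-R_i+\epsilon_N)+N\max\{\bar n-f,\bar m\},
\end{align*}
where we used $H(Y_{Di}^N)\le Nf$ and $I(W_i;Y_{Di}^N)\ge N(R_i-\epsilon_N)$. Claim~\ref{cl:key} now gives
\[
2(R_1+R_2)\le2\mu+2\max\{f+\bar m,\bar n\}+4\epsilon_N,
\]
which proves \eqref{o5}. At this point all three theorems of \cite{COD} have been proved.

\subsection{Proof of outer bound \eqref{o6}}

This bound is needed only for the regime left open in \cite{COD}. It is the case of zero backward rate in \cite[Theorem~1, eq.~(4)]{SCT}, where it is proved using triple mutual information. We derive it from Claim~\ref{cl:key}.

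Let $\bar V_i[t]=X_{Ri,1:\bar m}[t]$ and $U_i[t]=(V_i[t],\bar V_i[t])$, and take $A_i=U_i^N$. This is allowed because $Y_{R1}^N$ determines $X_{R1}^N$, and cancelling $X_{R1}^N$ from $Y_{S1}^N$ leaves $\bar V_2^N$; again the other user is symmetric.

Note that $\bar V_i[t]$ is a function of $Y_{Ri}^{t-1}$, and $V_i[t]$ is a function of $(W_i,Y_{Si}^{t-1})$. Expand over time by the chain rule, and use \eqref{eq:lev1} and \eqref{eq:lev2} with $r=\bar m$. After dropping some conditioning, we get
\begin{align*}
H(Y_{Ri}^N,A_i)&\le N\mu+\sum_t H(V_i[t]\mid U_i^{t-1},\bar V_i[t]),\\
H(Y_{Si}^N,A_i|W_i)&\le N\bar\mu+\sum_t H(\bar V_i[t]\mid U_i^{t-1}).
\end{align*}
The two sums add up to $H(A_i)$. Hence $\Delta_i\le N(\mu+\bar\mu)$, and Claim~\ref{cl:key} gives \eqref{o6}. This completes the proof of Theorem~\ref{thm:outer}.

\section{Conclusions}\label{sec:concl}

The sum capacity of the symmetric deterministic network of \cite{COD} follows, for all parameter values, from one periodic code, a counting argument and one entropy inequality. The code accounts for the thresholds $\alpha=2/3$ and $\alpha=2$: between them a whole period is visible through the window, and no feedback is needed. Outside this range, the cost of overhearing appears in the second inequality of \eqref{eq:fit}, which says that echoes and message bits must fit in the same relay signal.

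\end{document}
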